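# EXACT CONDITIONS FOR ANALYTICITY OF $t$ FUNCTIONALS OF LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $T_\nu=(\mu_\nu,\Sigma_\nu)$ be the M-functional of location and scatter on $\mathbb R^d$ given by the $t$ likelihood with $\nu$ degrees of freedom. For $\nu>1$, Dudley, Sidenko and Wang proved that $T_\nu$ is analytic for the dual bounded Lipschitz norm, in which the central limit theorem can fail. They also proved that it is $C^k$ for the sup norm over positivity sets of polynomials of degree $2k+4$. Here, for every $\nu>0$, all pairs of a law and a norm for which $T_\nu$ is analytic are determined. The laws form a weakly open and dense set. For an arbitrary norm, $T_\nu$ is analytic as soon as it is locally Lipschitz. It is analytic for the sup norm over intersections of two half-spaces, an affinely invariant norm in which the central limit theorem holds for all laws. For $d\ge2$ it is not even locally uniformly continuous for the sup norms over half-spaces, ellipsoids or orthants. For $\nu\ge1$ the radius of convergence of the Taylor series, in a suitable Hilbert norm, is found throughout the domain up to an absolute constant. Finite-sample expansions of all orders follow.

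## 1. Introduction

This paper sharpens the main theorem of Dudley, Sidenko and Wang (2008, 2009), cited below as DSW and numbered as in the longer, 2008 version. Its aim is to say exactly at which laws and in which norms the $t$ functionals are analytic, and how far their Taylor series converge.

Fit an elliptically symmetric $t_\nu$ distribution to a law $P$ on $\mathbb R^d$ by maximizing the expected log likelihood, and call the result, if unique, $T_\nu(P)$. Let $\mathcal V$ be the set of laws giving mass less than $(\nu+q)/(\nu+d)$ to every affine subspace of dimension $q<d$. For $\nu>1$, $T_\nu$ is defined on $\mathcal V$. This is due to Kent and Tyler (1991) for empirical measures $P_n$, and to Dümbgen and Tyler (2005) and DSW for general laws.

Theorem 9 of DSW states that for $\nu>1$, $T_\nu$ is analytic on $\mathcal V$ for the dual bounded Lipschitz norm and, if $d=1$, for the Kolmogorov norm. In the first of these norms, $\sqrt n(P_n-P)$ need not be bounded in probability. DSW therefore also prove $C^k$ differentiability for norms depending on $k$. These include the sup norm over $\mathcal E(2k+4,d)$, where $\mathcal E(j,d)$ is the class of positivity sets of polynomials of degree at most $j$ (their Theorem 18 and Corollary 24). Dümbgen, Pauly and Schweizer (2015) later treated all $\nu\ge1$, obtaining weak continuity and first-order expansions. For $\nu<1$ the maximum need not be unique [Gabrielsen (1982); Kent and Tyler (1991)].

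The main result here is Theorem 8. It holds for every $\nu>0$, every law $P$, and every norm on signed measures of total mass zero, and says that three properties are equivalent:

- $T_\nu$ is Lipschitz near $P$;
- $T_\nu$ is analytic at $P$;
- $P$ lies in a certain set $\mathcal D$, and the norm dominates a member of an explicit scale of Hilbert norms.

The set $\mathcal D$ equals $\mathcal V$ for $\nu\ge1$, and it remains weakly open and dense for $0<\nu<1$ (Theorem 2). For an affinely invariant norm, the domination reduces to continuity of the integrals of finitely many rational functions (Corollary 9).

In particular, one norm gives analyticity and the central limit theorem together, in every dimension. One can take the sup norm over intersections of two half-spaces, or that over $\mathcal E(2,d)$ (Theorem 10). Thus degree $2k+4$ is lowered to $2$ while $C^k$ is raised to analyticity. For $d\ge2$ this is best possible, since single half-spaces do not suffice even for a bounded first derivative at a $t_\nu$ law. Neither do ellipsoids or multivariate distribution functions (Theorem 11). So the Kolmogorov norm statement of DSW holds only for $d=1$.

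For $\nu\ge1$ the results are quantitative. Let $\lambda(P)$ be the least eigenvalue of the Hessian, in the invariant coordinates of Section 2. In a Hilbert norm with $\mathbb E\|P_n-P\|^2\le4/(3n)$, the radius of convergence $R(P)$ satisfies
$$\frac1{2000}\cdot\frac{\lambda(P)}{\nu+d}\ \le\ R(P)\ \le\ 2\cdot\frac{\lambda(P)}{\nu+d}$$
for all $d$, all $\nu\ge1$ and all $P\in\mathcal V$ (Theorems 5 and 6). This yields expansions of $T_\nu(P_n)$ to every order, with exponential probability bounds (Corollary 12).

The closest quantitative work is that of Franks and Moitra (2020) and Lau and Ramachandran (2025) on Tyler's estimator, which corresponds to $\nu=1$. They use spectral gaps and related expansion properties to bound the estimation error at elliptical laws. Their bounds include operator norm bounds, which are not sought here.

## 2. Definitions and preliminaries

A *law* is a Borel probability measure on $\mathbb R^d$. Let $\mathcal M_0$ be the space of finite signed Borel measures on $\mathbb R^d$ of total mass $0$. For a real or complex vector, matrix or tensor, $|\cdot|$ is the square root of the sum of the squared moduli of the entries. A prime denotes transposition without conjugation. Throughout,
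$$\nu>0,\qquad m:=d+1,\qquad a:=\nu+d,$$
and $e_m$ is the last basis vector of $\mathbb R^m$. Let $\mathcal S^0$ be the space of real symmetric $m\times m$ matrices of trace $0$.

Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma$ a positive definite $d\times d$ matrix. For a law $Q$ put
$$\Lambda_Q(\mu,\Sigma):=\log\det\Sigma+a\int\log\frac{\nu+(x-\mu)'\Sigma^{-1}(x-\mu)}{\nu+|x|^2}\,dQ(x).$$
The integrand is bounded. If $\Lambda_Q$ has exactly one minimizer, it is called $T_\nu(Q)$.

**Definitions.** Let $\mathcal D=\mathcal D_{d,\nu}$ be the set of $P\in\mathcal V$ for which $T_\nu(P)$ exists and the Hessian of $\Lambda_P$ there is positive definite.

Let $\|\cdot\|$ be a norm on $\mathcal M_0$. Call $T_\nu$ *Lipschitz near* $P$ if for some $\delta>0$ it is defined and Lipschitz on the set of laws $Q$ with $\|Q-P\|<\delta$. Call it *analytic at* $P$ if it is defined on such a set and satisfies there
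$$T_\nu(Q)=T_\nu(P)+\sum_{k\ge1}F_k(Q-P),$$
where the $F_k$ are $k$-homogeneous polynomials on $\mathcal M_0$ with $|F_k(\phi)|\le K^k\|\phi\|^k$ for some $K$. Such a series defines an analytic function, in the usual sense, on a ball in the completion of $\mathcal M_0$.

The following coordinates combine the passage to dimension $d+1$ of Kent and Tyler (1991) and Kent, Tyler and Vardi (1994) with the matrix exponentials of Auderset, Mazza and Ruh (2005) and Dümbgen, Pauly and Schweizer (2015). Fix a *center* $\theta=(\mu,\Sigma)$ and let
$$z(x):=\begin{pmatrix}\nu^{-1/2}\Sigma^{-1/2}(x-\mu)\\1\end{pmatrix},\qquad w=w(x):=\frac{z(x)}{|z(x)|}.$$
Then $w$ ranges over an open hemisphere. Two elementary facts will be used repeatedly.

(F1) If $E\subset\mathbb R^m$ is a linear subspace of dimension $q+1$, then $\{x:w(x)\in E\}$ is empty if $E\perp e_m$, and otherwise is an affine subspace of dimension $q$. Every affine subspace arises in this way.

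(F2) If $X\in\mathcal S^0$ and $w'Xw$ does not depend on $x$, then $X=0$.

For $B\in\mathcal S^0$ define $\gamma$, $v$, $S$ and then $\theta[B]$ by
$$e^{-B}=\gamma\begin{pmatrix}S+vv'&v\\v'&1\end{pmatrix},\qquad \theta[B]:=\big(\mu+\sqrt\nu\,\Sigma^{1/2}v,\ \Sigma^{1/2}S\Sigma^{1/2}\big).\tag{1}$$
Here $\gamma^m\det S=1$, and $B\mapsto\theta[B]$ is an analytic diffeomorphism of $\mathcal S^0$ onto $\Theta$ with $\theta[0]=\theta$. Formula (1) also defines a bounded holomorphic function of complex $B$ with $|B|<1/2$. If $\theta[B]=(\tilde\mu,\tilde\Sigma)$, block inversion gives
$$\gamma\,z'e^Bz=1+(x-\tilde\mu)'\tilde\Sigma^{-1}(x-\tilde\mu)/\nu.\tag{2}$$
Put $b_w(B):=\log(w'e^Bw)$. Since $a-m=\nu-1$ and $\log\gamma=b_{e_m}(-B)$,
$$L_Q(B):=\Lambda_Q(\theta[B])-\Lambda_Q(\theta)=a\int b_w(B)\,dQ+(\nu-1)\,b_{e_m}(-B).\tag{3}$$
Each derivative of $L_Q$ is bounded on bounded sets, uniformly in $Q$.

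We have $b_w(B)=w'Bw+\frac12V_w(B,B)+O(|B|^3)$, where
$$V_w(X,Y):=w'XYw-(w'Xw)(w'Yw).$$
For real symmetric $X$, $V_w(X,X)=|Xw-(w'Xw)w|^2$. This is unchanged on adding a multiple of $I$ to $X$, and it vanishes exactly when $w$ is an eigenvector of $X$.

By (3), $\theta$ is a critical point of $\Lambda_Q$ if and only if $a\int ww'\,dQ-(\nu-1)e_me_m'$ is a multiple of $I$. Taking traces, this means
$$a\int ww'\,dQ=I+(\nu-1)e_me_m'.\tag{4}$$
The Hessian of $L_Q$ at $0$ is
$$H(X,Y)=a\int V_w(X,Y)\,dQ+(\nu-1)V_{e_m}(X,Y).\tag{5}$$
For $P\in\mathcal D$, taking $Q=P$ and $\theta=T_\nu(P)$, let
$$\lambda(P):=\min\{H(X,X):X\in\mathcal S^0,\ |X|=1\}>0.$$
A nonsingular affine transformation of $P$ changes $w$ only by an orthogonal map fixing $e_m$. So $\lambda$ is affinely invariant.

## 3. The $t$ functionals for all $\nu>0$

The first lemma is a locally uniform version of the existence argument of Kent and Tyler (1991).

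**Lemma 1.** *Fix a center. If $P\in\mathcal V$, $Q_n\to P$ weakly, $B_n\in\mathcal S^0$ and $|B_n|\to\infty$, then $L_{Q_n}(B_n)\to+\infty$.*

**Proof.** We may pass to subsequences. Let $B_n$ have eigenvalues $\beta_{n1}\le\dots\le\beta_{nm}$, with orthonormal eigenvectors $v_{nj}\to v_j$. The gaps $g_{nj}:=\beta_{n,j+1}-\beta_{nj}$, $1\le j\le d$, have a sum tending to $\infty$. With $C_n:=B_n-\beta_{n1}I$,
$$L_{Q_n}(B_n)=a\int b_w(C_n)\,dQ_n+(\nu-1)b_{e_m}(-C_n)-\sum_{j=1}^d(m-j)g_{nj}.$$

Let $E_j$ be the span of $v_1,\dots,v_j$. For $0<\eta<1$, the sets $G_j:=\{x:\operatorname{dist}(w(x),E_j)>2\eta\}$ are open and decrease with $j$. We have $w'e^{C_n}w\ge1$ everywhere. For large $n$ we also have $w'e^{C_n}w\ge\eta^2\exp(g_{n1}+\dots+g_{nj})$ on $G_j$. Hence
$$b_w(C_n)\ge2\log\eta+\sum_jg_{nj}1_{G_j}.$$
Let $i$ be the first index with $v_i'e_m\ne0$. Then $0\ge b_{e_m}(-C_n)\ge-\sum_{j<i}g_{nj}-O(1)$. Therefore
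$$L_{Q_n}(B_n)\ge\sum_jg_{nj}\big[aQ_n(G_j)-(m-j)-(\nu-1)^+1_{\{j<i\}}\big]-O(1).$$

Let $J_j:=\{x:w(x)\in E_j\}$. For $j<i$ this set is empty, and $a-(m-j)-(\nu-1)^+\ge\min(1,\nu)>0$. For $j\ge i$ it is an affine subspace of dimension $j-1$, so $aP(J_j^c)>m-j$. Now $\liminf_nQ_n(G_j)\ge P(G_j)$, and $P(G_j)\uparrow P(J_j^c)$ as $\eta\downarrow0$. So for small $\eta$ every bracket has a positive lower limit. ∎

**Example.** Let $Q=t_{\nu,\theta}$, the $t_\nu$ law with parameter $\theta$. Then $L_Q$ is twice a Kullback–Leibler divergence, so $T_\nu(Q)=\theta$.

Under $Q$, $w$ is distributed as the direction of $(y',\xi)'$, where $y\sim N(0,I_d)$, $\xi>0$, and $\xi^2\sim\chi^2_\nu$ is independent of $y$. This direction is independent of $|y|^2+\xi^2$, whose first two moments are $a$ and $a(a+2)$. Modulo multiples of $I$, write $X=\begin{pmatrix}S&v\\v'&0\end{pmatrix}$. Then $V_{e_m}(X,X)=|v|^2$, and
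$$a\int|Xw|^2dQ=|S|^2+(\nu+1)|v|^2,\qquad a\int(w'Xw)^2dQ=\frac{2|S|^2+(\operatorname{tr}S)^2+4\nu|v|^2}{a+2}.$$
Thus
$$H(X,X)=\frac a{a+2}\Big(|S|^2-\frac{(\operatorname{tr}S)^2}a+2\nu|v|^2\Big).$$
This is positive definite since $a>d$. So $t_{\nu,\theta}\in\mathcal D$ for every $\nu>0$.

The trace-free part of $X$ has squared norm $|S|^2-(\operatorname{tr}S)^2/m+2|v|^2$. Hence $\lambda(t_{\nu,\theta})\ge a/(a+2)\ge1/2$ for all $\nu\ge1$ and all $d$.

Part (c) of the next theorem is essentially known; see DSW for $\nu>1$ and Dümbgen, Pauly and Schweizer (2015, §7). A short proof is included for the form needed later.

**Theorem 2.** *Let $d\ge1$ and $\nu>0$.*

*(a) For $P\in\mathcal V$, $\Lambda_P$ attains its minimum. The set $\mathcal D$ is weakly open, and $T_\nu$ is weakly continuous on it.*

*(b) If $P\in\mathcal V$ and $\theta$ minimizes $\Lambda_P$, then for $0<s\le1$ the law $(1-s)P+s\,t_{\nu,\theta}$ is in $\mathcal D$, and $T_\nu$ takes the value $\theta$ there. Thus $\mathcal D$ is weakly dense.*

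*(c) If $\nu\ge1$ then $\mathcal D=\mathcal V$. In that case, if $Q$ is any law and $\Lambda_Q$ has a critical point $\theta$ with positive definite Hessian, then $Q\in\mathcal D$ and $T_\nu(Q)=\theta$.*

**Proof.** (a) Existence follows from Lemma 1 with $Q_n=P$.

To see that $\mathcal V$ is open, let $Q_n\to P$ and $aQ_n(J_n)\ge\nu+q$ with $\dim J_n=q<d$. Along a subsequence, the orthogonal projections on the spans of $w(J_n)$ converge to a projection $\Pi$. For each $\eta>0$, the closed set $\{|w-\Pi w|\le\eta\}$ eventually includes $J_n$. So $aP(\Pi w=w)\ge\nu+q$, and $P\notin\mathcal V$ by (F1).

Now let $Q_n\to P\in\mathcal D$, and take the center $T_\nu(P)$. For large $n$, $Q_n\in\mathcal V$, and the minimizers of $L_{Q_n}$ lie in a fixed bounded set, by Lemma 1 and since $L_{Q_n}(0)=0$. The functions $L_{Q_n}$ and their first two derivatives converge to those of $L_P$ uniformly on bounded sets. Hence all the minimizers tend to $0$. On a fixed ball around $0$, the Hessian of $L_{Q_n}$ is eventually positive definite. So $Q_n\in\mathcal D$ for large $n$, and $T_\nu(Q_n)\to T_\nu(P)$.

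(b) The mixture is in $\mathcal V$, and $\Lambda_Q$ is affine in $Q$. The function $\Lambda_P$ has a minimum at $\theta$, hence a nonnegative definite Hessian there. The Example then gives the first assertion. The second follows because $\mathcal V$ contains all absolutely continuous laws.

(c) Let $\theta$ be a critical point of $\Lambda_Q$, taken as the center. Each function $s\mapsto b_w(sX)$ is the logarithm of a mixture of exponentials, hence convex. So for $\nu\ge1$, $L_Q$ is convex on lines through $0$. If $H$ is positive definite, $\theta$ is therefore the unique minimizer. In view of (a), it remains to show that $H$ is positive definite if and only if $Q\in\mathcal V$.

If $\Pi$ is the orthogonal projection on a subspace $E$ of dimension $q+1\le d$, then (4) gives
$$aQ(w\in E)\le a\int|\Pi w|^2dQ=q+1+(\nu-1)|\Pi e_m|^2\le q+\nu.\tag{6}$$
If $Q\notin\mathcal V$, equality holds throughout for some $E$. Then $w$ is a.s. an eigenvector of $\Pi$, and so is $e_m$ if $\nu>1$. Thus $H$ vanishes at the trace-free part of $\Pi$, which is non-zero.

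Conversely, suppose $H(X,X)=0$ with $0\ne X\in\mathcal S^0$. Then $w$ is a.s. an eigenvector of $X$, and so is $e_m$ if $\nu>1$. Let $E$ be an eigenspace of $X$, containing $e_m$ if $\nu>1$. Equality holds throughout (6), so $Q\notin\mathcal V$. ∎

## 4. Some Hilbert spaces generated by moments

Fix a center $\theta$ and $0<r\le1/2$. For $\phi\in\mathcal M_0$ let
$$M_k\phi:=\int w^{\otimes2k}\,d\phi,\qquad\|\phi\|_{\theta,r}^2:=\sum_{k\ge1}r^{2k-2}|M_k\phi|^2,\qquad\|\phi\|_\theta:=\|\phi\|_{\theta,1/2}.$$
The tensor $M_k\phi$ will be identified with the $k$-linear form
$$M_k\phi[X_1,\dots,X_k]=\int\prod_i(w'X_iw)\,d\phi,$$
whose modulus is at most $|M_k\phi|\prod_i|X_i|$. Note that
$$|M_k\phi|^2=\iint\big(w(x)'w(y)\big)^{2k}\,d\phi(x)\,d\phi(y).\tag{7}$$
So $\|\cdot\|_{\theta,r}$ is a maximum mean discrepancy in the sense of Gretton et al. (2012). The arguments for the next lemma are standard for such norms.

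**Lemma 3.** *(a) $\|\cdot\|_{\theta,r}$ is a norm. If $\|Q_n-P\|_{\theta,r}\to0$ for laws $Q_n$ and $P$, then $Q_n\to P$ weakly.*

*(b) $\|\cdot\|_\theta$ is at most a constant times the dual bounded Lipschitz norm.*

*(c) For any laws $P,Q$ we have $\|Q-P\|_\theta<2$. For the empirical measures $P_n$ of $P$, we have $\mathbb E\|P_n-P\|_\theta^2\le4/(3n)$, and for $y>0$,*
$$\Pr\big\{\|P_n-P\|_\theta>2(1+\sqrt y)/\sqrt{3n}\big\}\le e^{-y}.$$

**Proof.** (a) The map $x\mapsto\pm w(x)$ embeds $\mathbb R^d$ as an open subset of projective space. By the Stone–Weierstrass theorem, each continuous function of compact support on $\mathbb R^d$ is a uniform limit of even polynomials in $w$. Both assertions follow.

(b) We have $\|\phi\|_\theta=|\int\Phi\,d\phi|$ for the Hilbert space valued function $\Phi(x):=(2^{1-k}w(x)^{\otimes2k})_{k\ge1}$. The function $w$ is Lipschitz since $|z|\ge1$. For unit vectors, $|w^{\otimes2k}-\tilde w^{\otimes2k}|\le2k|w-\tilde w|$. So $\Phi$ is bounded and Lipschitz, and the same holds uniformly for its inner products with unit vectors.

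(c) Since $|\Phi|^2=4/3$, the bound on the mean square holds. Any two values of $\Phi$ have a nonnegative inner product, so they are at distance at most $\sqrt{8/3}<2$. This gives the first assertion. It also shows that changing one observation changes $\|P_n-P\|_\theta$ by at most $c:=\sqrt{8/3}/n$. By McDiarmid's (1989) inequality, this variable exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/(nc^2))=\exp(-3ns^2/4)$. ∎

Let $\mathcal H_{\theta,r}$ be the complexification of the completion of $(\mathcal M_0,\|\cdot\|_{\theta,r})$, and let $\mathcal H_\theta:=\mathcal H_{\theta,1/2}$. The maps $M_k$ and the formula for the norm extend to these spaces.

For $\phi\in\mathcal M_0$ put $u_\phi(B):=\int b_w(B)\,d\phi$, so that $L_Q=L_P+a\,u_{Q-P}$. If $|B|<r/2$, then $Z:=e^B-I$ satisfies $|Z|\le1.14|B|<r$, and
$$u_\phi(B)=\sum_{k\ge1}\frac{(-1)^{k-1}}kM_k\phi[Z,\dots,Z].\tag{8}$$
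This series defines a jointly holomorphic function of $\phi\in\mathcal H_{\theta,r}$ and complex $B$ with $|B|<r/2$. By the Cauchy–Schwarz inequality,
$$|u_\phi(B)|\le\frac\pi{\sqrt6}\,|Z|\,\|\phi\|_{\theta,r}\le\frac32\,|B|\,\|\phi\|_{\theta,r}.\tag{9}$$

## 5. Analyticity and the radius of convergence

To get a radius proportional to $\lambda$, the nonlinear terms will be bounded by the Hessian itself. This idea comes from the theory of self-concordant functions [Nesterov and Nemirovskii (1994); Bach (2010)]. A version for complex matrices is needed.

**Lemma 4.** *For a real unit vector $w$ and a complex symmetric $B$ with $|B|\le1/2$,*
$$\big|b_w(B)-w'Bw-\tfrac12V_w(B,B)\big|\le|B|\,V_w(B,\bar B).$$

**Proof.** Let $B_0:=B-(w'Bw)I$ and $\sigma^2:=|B_0w|^2=V_w(B,\bar B)\le|B|^2$. The operator norm of $B_0$ is at most $2|B|\le1$. We have $w'B_0w=0$ and $w'B_0^2w=V_w(B,B)$. For $k\ge2$,
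$$|w'B_0^kw|=|(B_0w)'B_0^{k-2}(B_0w)|\le\sigma^2(2|B|)^{k-2}.$$
So $y:=w'e^{B_0}w-1$ satisfies
$$|y|\le(e-2)\sigma^2\le0.18,\qquad\big|y-\tfrac12V_w(B,B)\big|\le2\big(e-\tfrac52\big)|B|\sigma^2\le0.44|B|\sigma^2.$$
Finally, $b_w(B)=w'Bw+\log(1+y)$, and $|\log(1+y)-y|\le|y|^2\le0.26|B|\sigma^2$. ∎

**Theorem 5.** *Let $\nu>0$, $P\in\mathcal D$, $\theta=T_\nu(P)$, $\lambda=\lambda(P)$ and $0<r\le1/2$. Put*
$$\kappa:=1+\frac{(1-\nu)^+}\lambda,\qquad\rho:=\frac{r\lambda}{1000\,\kappa a}.$$
*There is a holomorphic map $\mathbf B=\sum_{k\ge1}\mathbf B_k$ from the ball $\|\phi\|_{\theta,r}<\rho$ of $\mathcal H_{\theta,r}$ into the complexification of $\mathcal S^0$, real for real $\phi$ and with $|\mathbf B|\le1/100$, having the following properties.*

*(a) Its homogeneous terms satisfy*
$$|\mathbf B_k(\phi)|\le\frac{2a}\lambda\,\rho^{1-k}\|\phi\|_{\theta,r}^k,\tag{10}$$
$$H(\mathbf B_1(\phi),X)=-a\,M_1\phi[X]\quad\text{for }X\in\mathcal S^0.\tag{11}$$

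*(b) If $\nu\ge1$, every law $Q$ with $\|Q-P\|_{\theta,r}<\rho$ is in $\mathcal D$, and $T_\nu(Q)=\theta[\mathbf B(Q-P)]$. If $\nu<1$, the same holds in some smaller ball.*

*In particular, $T_\nu$ is analytic at $P$ for $\|\cdot\|_{\theta,r}$.*

**Proof.** Give the complexification of $\mathcal S^0$ the Hilbert norm $|B|_*:=(H(B,\bar B)/\lambda)^{1/2}\ge|B|$. Since $V_{e_m}(B,\bar B)\le|B|^2/2$,
$$a\int V_w(B,\bar B)\,dP+|\nu-1|\,V_{e_m}(B,\bar B)\le H(B,\bar B)+(1-\nu)^+|B|^2\le\kappa\lambda|B|_*^2.$$
Let
$$f_\phi(B):=\lambda^{-1}\big(L_P(B)-\tfrac12H(B,B)+a\,u_\phi(B)\big),\qquad\varepsilon:=a\|\phi\|_{\theta,r}/\lambda.$$
The linear term of $L_P$ vanishes. So by Lemma 4 and (9),
$$|f_\phi(B)|\le\kappa|B|_*^3+\tfrac32\varepsilon|B|_*\quad\text{for }|B|_*<r/2.$$
Define $\Psi_\phi(B)$ by requiring $H(\Psi_\phi(B),X)=-\lambda\,Df_\phi(B)X$ for all $X$. Then $|\Psi_\phi(B)|_*$ is the dual norm of $Df_\phi(B)$, and
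$$D(L_P+a\,u_\phi)(B)X=H(B-\Psi_\phi(B),X).\tag{12}$$
Thus the critical points of $L_P+a\,u_\phi$ are the fixed points of $\Psi_\phi$.

Let $\eta:=r/(50\kappa)$, so that $\kappa\eta\le1/100$. The condition $\|\phi\|_{\theta,r}<\rho$ means $\varepsilon<\eta/20$. Cauchy's estimate for $f_\phi$, on balls of radius $\eta$, gives
$$|\Psi_\phi(B)|_*\le27\kappa\eta^2+\tfrac92\varepsilon<\eta/2\quad\text{for }|B|_*\le2\eta.$$
Applied again, it shows that $D\Psi_\phi$ has norm at most $1/2$ on the ball $|B|_*\le\eta$. So $\Psi_\phi$ is a contraction of that ball, with a unique fixed point $\mathbf B(\phi)$.

The iterates starting from $0$ are holomorphic in $\phi$, are real for real $\phi$, and converge uniformly. Hence $\mathbf B$ is holomorphic and is real for real $\phi$. As $Df_\phi(0)=aM_1\phi/\lambda$,
$$|\mathbf B(\phi)|\le2|\Psi_\phi(0)|_*\le2\varepsilon.$$
Cauchy's estimates for $\zeta\mapsto\mathbf B(\zeta\phi)/\zeta$ now give (10). Differentiating the critical point equation at $\phi=0$ gives (11).

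For (b), let $\phi=Q-P$. By (12), $\mathbf B(\phi)$ is a critical point of $L_Q$, and the Hessian form there is at least $\lambda|X|_*^2/2$. Positive definiteness at a critical point does not depend on the coordinates. So for $\nu\ge1$, Theorem 2(c) applies.

For $\nu<1$, Lemma 3(a) and Theorem 2(a) show that if $\|Q-P\|_{\theta,r}$ is small enough, then $Q\in\mathcal D$ and the minimizer of $L_Q$ has $|B|_*<\eta$. It is then the fixed point $\mathbf B(Q-P)$.

The last assertion holds because $\phi\mapsto\theta[\mathbf B(\phi)]$ is bounded and holomorphic. ∎

With Lemma 3(b), this recovers the analyticity for the dual bounded Lipschitz norm in Theorem 9(d) of DSW, and extends it to all $\nu>0$.

**Remark.** The pure scatter functional $A_\nu(P)$ minimizes $\Lambda_P(0,\cdot)$. By Theorem 6(a) of DSW, it exists for any $\nu>0$ when the inequalities defining $\mathcal V$ hold for linear subspaces. With center $(0,A_\nu(P))$, the constraint $\mu=0$ says that $e_m$ is an eigenvector of $B$. On that subspace of $\mathcal S^0$, $b_{e_m}$ is linear and $V_{e_m}=0$. The proofs of Theorem 2(c), using only subspaces $E\ni e_m$, and of Theorem 5 then apply for every $\nu>0$, with $\kappa=1$. So the analyticity in Theorem 10 below holds for $A_\nu$ as well.

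The radius in Theorem 5 has the right order at every law.

**Theorem 6.** *Let $d\ge1$, $\nu\ge1$, $P\in\mathcal V$ and $\theta=T_\nu(P)$. The radius of convergence $R(P)$ in $\mathcal H_\theta$ of the Taylor series of $T_\nu$ at $P$ satisfies*
$$\frac{\lambda(P)}{2000(\nu+d)}\le R(P)\le\frac{2\lambda(P)}{\nu+d}.$$

**Proof.** The series is that of $F(\phi):=\theta[\mathbf B(\phi)]$. Theorem 5 with $r=1/2$ gives the lower bound. For the upper bound we find a direction along which the critical point stays fixed while the Hessian degenerates.

Take $X\in\mathcal S^0$ with $|X|=1$ and $H(X,X)=\lambda$. Write $X=\sum_i\xi_iv_iv_i'$ with the $v_i$ orthonormal, so that $\sum\xi_i=0$ and $\sum\xi_i^2=1$. Consider the signed measure
$$\psi:=\sum_{i<j}\xi_i\xi_j\big(\delta_{(v_i+v_j)/\sqrt2}+\delta_{(v_i-v_j)/\sqrt2}-\delta_{v_i}-\delta_{v_j}\big)$$
on projective space. The points $\pm w(x)$ are dense there, and $\Phi$ is a continuous function of $w$. So $\psi$ defines a real element of $\mathcal H_\theta$. We have $M_1\psi=0$ and
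$$M_2\psi[X,X]=-\tfrac12\sum_{i<j}\xi_i\xi_j(\xi_i-\xi_j)^2=\tfrac12.$$

In the basis $\{v_i\}$, the entry of $M_k\psi$ with all indices equal to $i$ is $(1-2^{1-k})\xi_i^2$. For $i<j$, at most $2^{2k-1}$ non-zero entries involve exactly the indices $i$ and $j$, and each equals $2^{1-k}\xi_i\xi_j$. All other entries vanish. Thus
$$|M_k\psi|^2\le\sum_i\xi_i^4+2\sum_{i<j}\xi_i^2\xi_j^2=1,\qquad\|\psi\|_\theta^2\le\sum_{k\ge2}4^{1-k}<1.$$

By (8), $u_\psi(B)=-\frac12M_2\psi[B,B]+O(|B|^3)$. So $0$ is a critical point of $L_P+a\,u_{s\psi}$, with Hessian $H_s:=H-sa\,M_2\psi$. For small $s$, therefore, $\mathbf B(s\psi)=0$. Let $\mathsf J$ be the derivative of $\theta[\cdot]$ at $0$. Differentiating the critical point equation at $s\psi$ in a direction $\phi$ gives, for small $s$ and all $Y\in\mathcal S^0$,
$$H_s\big(\mathsf J^{-1}DF(s\psi)\phi,\ Y\big)=-a\,M_1\phi[Y].\tag{13}$$

Suppose $R(P)>2\lambda/a$. Then (13) holds for $0\le s\le2\lambda/a$ by analytic continuation. Since $H_0$ is positive definite and $H_{2\lambda/a}(X,X)=0$, there are an $s$ in this interval and a non-zero $Y\in\mathcal S^0$ with $H_s(\cdot,Y)=0$. Then $M_1\phi[Y]=0$ for all $\phi$, contradicting (F2). ∎

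## 6. The norms that give analyticity

The converse of Theorem 5 rests on the fact that $u_\phi$ satisfies an elliptic equation. For $d=1$ it is a harmonic function on the hyperbolic plane, a structure familiar from the conformal barycenter of Douady and Earle (1986). In general it can be made polyharmonic. The classical proof of analytic regularity then bounds all the moments of $\phi$ by the values of $u_\phi$ on a real neighborhood of $0$.

**Lemma 7.** *For each $\delta>0$ there are $r\in(0,1/2]$ and $K<\infty$, depending only on $d$ and $\delta$, such that for every center $\theta$ and every $\phi\in\mathcal M_0$,*
$$\|\phi\|_{\theta,r}\le K\sup\{|u_\phi(B)|:B\in\mathcal S^0,\ |B|<\delta\}.$$

**Proof.** Call the supremum $s$. Let $\Omega$ be the open set of real $2m\times m$ matrices $G$ of rank $m$ for which the trace-free part of $\log(G'G)$ has norm less than $\delta$. It contains $G_0:=(I,0)'$. Put
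$$U(G):=\int\log|Gw|^2\,d\phi.$$
As $\phi$ has total mass $0$, $|U|\le s$ on $\Omega$.

Let $\Delta_G$ be the Laplacian in the $2m^2$ entries of $G$. For a smooth function $h$ and a unit vector $w$, $\Delta_G[h(Gw)]=(\Delta h)(Gw)$. On $\mathbb R^{2m}\setminus\{0\}$,
$$\Delta\log|y|^2=4(m-1)|y|^{-2},\qquad\Delta|y|^{-2j}=4j(j+1-m)|y|^{-2j-2}.$$
So $\Delta^m\log|y|^2=0$, and $\Delta_G^mU=0$ on $\Omega$.

Since $2m^2>2m$, the operator $\Delta^m$ on $\mathbb R^{2m^2}$ has the fundamental solution $\Gamma(Y)=c\,(\sum Y_{ij}^2)^{m-m^2}$ for a constant $c$. Choose $\eta>0$ and $\chi\in C_c^\infty(\Omega)$ with $\chi(Y)=1$ for $|Y-G_0|\le\eta$. For $|G-G_0|<\eta$, Leibniz's rule gives
$$\Delta_Y^m[\chi(Y)\Gamma(Y-G)]=\delta_G+N(G,Y).$$
Here $N$ is a finite sum of derivatives of $\Gamma$ at $Y-G$, each multiplied by a derivative of $\chi$ of positive order. Pairing with $U$ yields
$$U(G)=-\int N(G,Y)U(Y)\,dY.$$

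If $G$ is complex with $|G-G_0|\le\eta/4$, and $Y$ is real with $|Y-G_0|\ge\eta$, then $|\sum(Y_{ij}-G_{ij})^2|\ge7\eta^2/16$. So the last integral is holomorphic for $|G-G_0|<\eta/4$. It is bounded there by $K_1s$, where $K_1$ depends only on $d$ and $\delta$.

Substitute $G=((I+Z)^{1/2},0)'$. It follows that $\int\log(1+w'Zw)\,d\phi$ is bounded by $K_1s$ for complex symmetric $Z$ with $|Z|<\eta_1$, where $\eta_1=\eta_1(d,\delta)\in(0,1)$. By Cauchy's estimates,
$$|M_k\phi[Z,\dots,Z]|\le kK_1s\,\eta_1^{-k}|Z|^k.$$
By polarization, each of the $m^{2k}$ entries of $M_k\phi$ has modulus at most $e^kkK_1s\,\eta_1^{-k}$. Hence $|M_k\phi|\le kK_1s\,(em/\eta_1)^k$, and any $r<\eta_1/(em)$ will do. ∎

Here is the main theorem.

**Theorem 8.** *Let $d\ge1$ and $\nu>0$. For any law $P$ on $\mathbb R^d$ and any norm $\|\cdot\|$ on $\mathcal M_0$, the following are equivalent:*

*(i) $T_\nu$ is Lipschitz near $P$;*

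*(ii) $T_\nu$ is analytic at $P$;*

*(iii) $P\in\mathcal D$ and, for $\theta=T_\nu(P)$, there are $r\in(0,1/2]$ and $K<\infty$ with $\|\cdot\|_{\theta,r}\le K\|\cdot\|$.*

**Proof.** By Theorem 5, (iii) implies (ii). That (ii) implies (i) is a general fact about power series, recalled in the Appendix.

Assume (i). Take the center $\theta=T_\nu(P)$ and write $T_\nu(Q)=\theta[B_Q]$. On a small open ball $\mathcal B$ of laws around $P$, the map $Q\mapsto B_Q$ is Lipschitz, with a constant $K_0$ say, and $|B_Q|\le1$. If $Q\in\mathcal B$ and $Q_1$ is any law, then $(1-s)Q+sQ_1\in\mathcal B$ for small $s>0$.

*Claim 1: $P\in\mathcal V$.* Otherwise $aP(J)\ge\nu+q$ for some affine subspace $J$ of dimension $q<d$. Mixing $P$ with a point mass in $J$ gives a law $Q\in\mathcal B$ with $aQ(J)>\nu+q$. Let $\Pi$ be the orthogonal projection on the span of $w(J)$, and let $X:=\frac{q+1}mI-\Pi$. As $s\to+\infty$,
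$$\frac{b_{w(x)}(sX)}s\to\frac{q+1}m-1_J(x),\qquad\frac{b_{e_m}(-sX)}s\to1-\frac{q+1}m.$$
The first convergence is bounded, and the second uses $\Pi e_m\ne0$. So $L_Q(sX)/s\to q+\nu-aQ(J)<0$. Then $\Lambda_Q$ has no minimum, a contradiction.

*Claim 2: $P\in\mathcal D$.* The Hessian $H$ of $L_P$ at $0$ is nonnegative definite. Let $X$ be in its kernel. For any law $Q_1$, put $Q:=P+s(Q_1-P)$. As $s\downarrow0$ we have $B_Q=O(s)$, so
$$0=DL_Q(B_Q)X=H(B_Q,X)+sa\,M_1(Q_1-P)[X]+O(s^2).$$
Thus $M_1(Q_1-P)[X]=0$ for every $Q_1$, and $X=0$ by (F2).

*Claim 3: For some $K_2$, $|Du_\phi(B_Q)|\le K_2\|\phi\|$ for all $Q\in\mathcal B$ and $\phi\in\mathcal M_0$.* By homogeneity we can take $\phi=Q_1-Q_2$ for laws $Q_1,Q_2$. For small $s>0$, let $Q_{i,s}:=(1-s)Q+sQ_i$ and $B_{i,s}:=B_{Q_{i,s}}$. Since $L_{Q_{1,s}}-L_{Q_{2,s}}=sa\,u_\phi$, the two critical point equations give
$$sa\,Du_\phi(B_{1,s})=DL_{Q_{2,s}}(B_{2,s})-DL_{Q_{2,s}}(B_{1,s}).$$
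Let $K_1$ bound the Hessians of the functions (3) on $|B|\le1$, for all laws. The right side has norm at most
$$K_1|B_{1,s}-B_{2,s}|\le K_1K_0\,s\|\phi\|.$$
Divide by $s$ and let $s\downarrow0$, noting that $B_{1,s}\to B_Q$.

*Claim 4: $\{B_Q:Q\in\mathcal B\}$ includes a ball $|B|<\delta$ in $\mathcal S^0$.* Fix $s\in(0,1]$ so small that $\tilde P:=(1-s)P+s\,t_{\nu,\theta}\in\mathcal B$. By Theorem 2(b), $\tilde P\in\mathcal D$ and $T_\nu(\tilde P)=\theta$. For $X\in\mathcal S^0$, let $\phi_X$ have the density
$$w'Xw-\int w'Xw\,dt_{\nu,\theta}$$
with respect to $t_{\nu,\theta}$. For small $X$, $\tilde P+\phi_X$ is a law in $\mathcal B$. By Theorem 5 at $\tilde P$, the map $X\mapsto B_{\tilde P+\phi_X}$ is analytic near $0$.

The number $M_1\phi_X[X]$ is the variance of $w'Xw$ under $t_{\nu,\theta}$, which is positive for $X\ne0$ by (F2). So by (11), the derivative of this map at $0$ is injective. The inverse function theorem gives the claim.

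Since $u_\phi(0)=0$, Claims 3 and 4 give $|u_\phi(B)|\le K_2\delta\|\phi\|$ for $|B|<\delta$. Lemma 7 now yields (iii). ∎

Thus any norm for which $T_\nu$ is continuously Fréchet differentiable makes it analytic. This applies to the norms in Theorem 18 of DSW, already for $k=1$. For invariant norms the criterion becomes finite.

**Corollary 9.** *Let $\|\cdot\|$ be a norm on $\mathcal M_0$ invariant under nonsingular affine transformations. The following are equivalent:*

*(i) for some $\nu>0$, $T_\nu$ is Lipschitz near some law;*

*(ii) for every $\nu>0$, $T_\nu$ is analytic at every $P\in\mathcal D_{d,\nu}$;*

*(iii) $\phi\mapsto\int f\,d\phi$ is continuous for each of the functions $f(x)=x_i/(1+|x|^2)$ and $f(x)=x_ix_j/(1+|x|^2)$, $1\le i,j\le d$.*

**Proof.** The listed functions, together with $1-\sum_ix_i^2/(1+|x|^2)$, are the entries of $ww'$ for the center $(0,I/\nu)$. By invariance, (iii) is equivalent to a bound $|M_1\phi|\le K\|\phi\|$ for one center and one $\nu$, and then for all of them with the same $K$. So (i) implies (iii) by Theorem 8. That theorem also shows that (ii) implies (i).

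Assume (iii), and fix $\nu$ and a center $\theta$. If $Y$ is the derivative of the exponential at $B$ in the direction $X$, then
$$Du_\phi(B)X=\int\frac{z'Yz}{z'e^Bz}\,d\phi.$$
Let $\tilde z$ and $\tilde w$ correspond to the center $\theta[B]$. Then $\tilde z$ is the image of $z$ under an invertible matrix depending continuously on $B$, and $\gamma z'e^Bz=|\tilde z|^2$ by (2). So the integrand equals $\tilde w'\tilde Y\tilde w$, with $\tilde Y$ bounded for $|B|,|X|\le1$. It follows that $|u_\phi(B)|\le K'\|\phi\|$ for $|B|\le1$. Lemma 7 and Theorem 8 give (ii). ∎

## 7. Norms defined by wedges, half-spaces and ellipsoids

For a class $\mathcal C$ of Borel sets let $\|\phi\|_{\mathcal C}:=\sup_{C\in\mathcal C}|\phi(C)|$. Let $\mathcal W$ be the class of *wedges*, that is, intersections of two open half-spaces. Both $\mathcal W$ and $\mathcal E(2,d)$ are affinely invariant Vapnik–Chervonenkis classes, and they are Donsker classes for every law [Dudley (1999)].

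The next proof averages over random half-spaces. That device is known from projection-averaging tests, e.g. Kim, Balakrishnan and Wasserman (2020).

**Theorem 10.** *For all $d\ge1$, $\nu>0$, $\theta\in\Theta$ and $\phi\in\mathcal M_0$,*
$$\|\phi\|_\theta\le2\pi\|\phi\|_{\mathcal W},\qquad\|\phi\|_\theta\le\pi\|\phi\|_{\mathcal E(2,d)}.$$
*Hence $T_\nu$ is analytic at every $P\in\mathcal D$ for both $\|\cdot\|_{\mathcal W}$ and $\|\cdot\|_{\mathcal E(2,d)}$. If $\nu\ge1$, the Taylor series at $P$ converges to $T_\nu(Q)$ for every law $Q$ with*
$$\|Q-P\|_{\mathcal W}<\frac{\lambda(P)}{4000\pi(\nu+d)}.$$

**Proof.** Let $g,h$ be independent $N(0,I_m)$ vectors and put
$$f(x):=\operatorname{sgn}(g'z(x))\operatorname{sgn}(h'z(x)).$$
Almost surely $f$ is a signed sum of the indicators of four wedges. Also $f=1_{\{p>0\}}-1_{\{-p>0\}}$ for the quadratic polynomial $p=(g'z)(h'z)$. Thus
$$\Big|\int f\,d\phi\Big|\le\min\big(4\|\phi\|_{\mathcal W},\ 2\|\phi\|_{\mathcal E(2,d)}\big).$$

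For unit vectors $w,\tilde w$, Sheppard's formula gives
$$\mathbb E[\operatorname{sgn}(g'w)\operatorname{sgn}(g'\tilde w)]=\frac2\pi\arcsin(w'\tilde w).$$
The classical expansion $\arcsin^2s=\sum_{k\ge1}c_ks^{2k}$, with $c_k=4^k/\big(2k^2\binom{2k}k\big)$, converges uniformly on $[-1,1]$. Here $c_1=1$ and
$$\frac{c_{k+1}}{c_k}=\frac{2k^2}{(k+1)(2k+1)}\ge\frac13,$$
so $c_k\ge4^{1-k}$. By Fubini's theorem and (7),
$$\mathbb E\Big(\int f\,d\phi\Big)^2=\frac4{\pi^2}\sum_kc_k|M_k\phi|^2\ge\frac4{\pi^2}\|\phi\|_\theta^2.$$
This proves the inequalities. The rest follows from Theorem 5. ∎

For $d=1$ wedges are intervals, and $\|\cdot\|_{\mathcal W}$ is at most twice the Kolmogorov norm. So Theorem 10 contains both Theorem 9(e) and Corollary 24 of DSW.

Now let $\mathcal K$ consist of all orthants $\{x:x_i\le y_i\text{ for all }i\}$ and all sets $\{x:x'Ax+b'x+c<0\}$ with $A$ nonnegative definite. The norm $\|\cdot\|_{\mathcal K}$ dominates the multivariate Kolmogorov norm, the half-space norm $\|\cdot\|_{\mathcal E(1,d)}$, and the sup norm over ellipsoids. The following therefore applies to each of these norms. A related instability, for recovering a law from the probabilities of half-planes, was found by Zaitsev (1998).

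**Theorem 11.** *Let $d\ge2$, $\nu>0$ and $P\in\mathcal D$.*

*(a) Every $\|\cdot\|_{\mathcal K}$ neighborhood of $P$ contains laws $Q_N,\tilde Q_N\in\mathcal D$ with*
$$\|Q_N-\tilde Q_N\|_{\mathcal K}\to0,\qquad\liminf_N|T_\nu(Q_N)-T_\nu(\tilde Q_N)|>0.$$

*(b) If $P$ has support $\mathbb R^d$, there are $Q_N\in\mathcal D$ with*
$$\|Q_N-P\|_{\mathcal K}\to0,\qquad\frac{|T_\nu(Q_N)-T_\nu(P)|}{\|Q_N-P\|_{\mathcal K}}\to\infty.$$
*So $T_\nu$ has no bounded Fréchet derivative at $P$.*

**Proof.** Take the center $\theta=(\mu,\Sigma)=T_\nu(P)$. For $x\ne0$, as $s\to+\infty$, $w(sx)$ tends to the unit vector $w_\infty(x)$ in the direction of $((\Sigma^{-1/2}x)',0)'$. Since $d\ge2$, $w_\infty w_\infty'$ is not constant on the open positive orthant. Choose two closed balls in that orthant on which it has different averages. Let $\alpha$ and $\beta$ be the uniform laws on these balls, symmetrized under $x\mapsto-x$, and let $\tau:=\alpha-\beta$.

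Let $\alpha_N$ be the average of the images of $\alpha$ under $x\mapsto N^jx$, $j=1,\dots,N$. Define $\beta_N$ likewise, and put $\phi_N:=\alpha_N-\beta_N$. By dominated convergence,
$$M_1\phi_N\to\int w_\infty w_\infty'\,d\tau,$$
a non-zero matrix of trace $0$. By (11), $\mathbf B_1(\phi_N)$ has a non-zero limit. It will be shown next that $\|\phi_N\|_{\mathcal K}\to0$.

Consider an orthant with corner $y$. On the support of $\tau$, all $|x_i|$ lie in some interval $[c_1,c_2]\subset(0,\infty)$. If $N>c_2/c_1$, then for all but at most $d$ values of $j$, none of the numbers $N^{-j}|y_i|$ lies in $[c_1,c_2]$. For such $j$, the orthant with corner $N^{-j}y$ contains all or none of the part of the support in the positive orthant. The same holds for the part in the negative orthant. Each part has $\tau$-measure $0$. So $|\phi_N(C)|\le d/N$ for every orthant $C$.

Next let $p(x)=x'Ax+b'x+c$ be non-zero, with $A$ nonnegative definite. The homogeneous parts of $p_j(x):=p(N^jx)$ have norms $N^{2j}|A|$, $N^j|b|$ and $|c|$. The ratio of two non-zero ones lies in $(N^{-1/2},N^{1/2})$ for at most one $j$. So for all but at most three $j$, a positive multiple of $p_j$ is within $2N^{-1/2}$ of the compact set of polynomials
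$$\{x'Ax:A\ge0,\ |A|=1\}\cup\{b'x:|b|=1\}\cup\{\pm1\}.$$
The function $p\mapsto\tau(p<0)$ vanishes on this set, because $\tau$ is symmetric, is absolutely continuous, and has total mass $0$. By absolute continuity of $\tau$, it is continuous at each non-zero $p$. Hence $|\phi_N(p<0)|\le3/N+o(1)$, uniformly in $p$. This proves $\|\phi_N\|_{\mathcal K}\to0$.

For (a), let $Q_N:=P+s(\alpha_N-P)$ and $\tilde Q_N:=P+s(\beta_N-P)$. These are within $s$ of $P$ for $\|\cdot\|_{\mathcal K}$, and within $2s$ for $\|\cdot\|_\theta$. For small $s$, Theorem 5 applies to them and gives
$$\mathbf B(Q_N-P)-\mathbf B(\tilde Q_N-P)=s\,\mathbf B_1(\phi_N)+O(s^2),$$
uniformly in $N$. Since $\theta[\cdot]$ is bi-Lipschitz near $0$, any small enough fixed $s$ proves (a).

For (b), the laws with bounded densities with respect to $P$ are weakly dense. By Ranga Rao (1962, Theorem 4.2), weak convergence to an absolutely continuous law is uniform over convex Borel sets, hence over $\mathcal K$. So there are laws $\tilde\beta_N$ with bounded $P$-densities such that
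$$\|\tilde\beta_N-\beta_N\|_{\mathcal K}+|M_1(\tilde\beta_N-\beta_N)|\to0.$$
Put $\tilde\phi_N:=\alpha_N-\tilde\beta_N$. Choose $s_N\downarrow0$ so that $Q_N:=P+s_N\tilde\phi_N$ is a law. For large $N$, Theorem 5 applies, and
$$\frac{|\mathbf B(Q_N-P)|}{\|Q_N-P\|_{\mathcal K}}=\frac{|\mathbf B_1(\tilde\phi_N)+O(s_N)|}{\|\tilde\phi_N\|_{\mathcal K}}\to\infty.\qquad∎$$

## 8. The delta-method in finite samples

For $P\in\mathcal D$ with empirical measures $P_n$, let $\theta=T_\nu(P)$. Write $T_\nu(P_n)=\theta[\hat B_n]$ when the estimator exists, and put $\hat B_n=0$ otherwise.

**Corollary 12.** *Let $d\ge1$ and $\nu\ge1$.*

*(a) Let $P\in\mathcal V$ and $y>0$, and suppose that*
$$\varepsilon:=\frac{2(\nu+d)(1+\sqrt y)}{\lambda(P)\sqrt{3n}}\le\frac1{4000}.$$
*Then with probability at least $1-e^{-y}$, $T_\nu(P_n)$ exists and, simultaneously for all $k=0,1,2,\dots$,*
$$\Big|\hat B_n-\sum_{j=1}^k\mathbf B_j(P_n-P)\Big|\le4\varepsilon(2000\,\varepsilon)^k.$$

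*(b) Let $\mathcal Q\subset\mathcal V$. If $\inf_{\mathcal Q}\lambda>0$, the law of $\sqrt n\hat B_n$ converges to a centered normal law in the bounded Lipschitz metric, uniformly for $P\in\mathcal Q$, and the limiting covariances are bounded. If $\inf_{\mathcal Q}\lambda=0$, they are unbounded.*

**Proof.** (a) Take $r=1/2$ in Theorem 5. By Lemma 3(c), with probability at least $1-e^{-y}$,
$$\|P_n-P\|_\theta\le\lambda\varepsilon/a=2000\,\varepsilon\rho\le\rho/2.$$
On that event $\hat B_n=\mathbf B(P_n-P)$. By (10), $|\mathbf B_j(P_n-P)|\le2\varepsilon(2000\varepsilon)^{j-1}$. Sum over $j>k$.

(b) The term $\mathbf B_1(P_n-P)$ is an average of i.i.d. centered vectors in $\mathcal S^0$, bounded by $4a/\lambda$. If $\lambda$ is bounded below, the central limit theorem for these vectors holds uniformly. By (a), the remainder is uniformly $O_p(1/n)$.

For the last assertion, let $X$ be a unit eigenvector of $H$ for the eigenvalue $\lambda$. By (11), the limiting variance of $\sqrt n\operatorname{tr}(X\hat B_n)$ is $a^2\lambda^{-2}\operatorname{Var}_P(w'Xw)$. From (4) and (5),
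$$a\int(w'Xw)^2dP\ge1+(\nu-1)|Xe_m|^2-\lambda,$$
$$a\Big(\int w'Xw\,dP\Big)^2=\frac{(\nu-1)^2}a(e_m'Xe_m)^2\le(\nu-1)|Xe_m|^2.$$
So that variance is at least $a(1-\lambda)/\lambda^2$. ∎

Part (b) replaces the tightness and conditioning hypotheses in Proposition 22 of DSW by one affinely invariant condition. At $t_\nu$ laws with $\nu\ge1$ we have $\lambda\ge1/2$, so for fixed $y$, part (a) applies once $n$ exceeds a constant times $(\nu+d)^2$.

For $0<\nu<1$ and $P\in\mathcal D$, the same argument gives asymptotic normality and expansions of all orders. In that case the constants depend on $P$ through the smaller ball in Theorem 5(b), whose size has not been estimated.

## 9. Appendix

*Power series in normed spaces.* The following standard facts have been used; see e.g. Chae (1985).

If $F$ is holomorphic and bounded by $M$ on a ball of radius $\eta$ in a complex Banach space, then its $k$th homogeneous Taylor term $F_k$ at the center satisfies Cauchy's estimate $\|F_k\|\le M\eta^{-k}$, and the Taylor series converges to $F$ on the ball. Uniform limits and compositions of holomorphic maps are holomorphic.

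The *radius of convergence* of $\sum F_k$ is $1/\limsup_k\|F_k\|^{1/k}$. The sum is holomorphic on the open ball of that radius.

In a real or complex normed space, polarization shows that the symmetric $k$-linear map associated with $F_k$ has norm at most $(k^k/k!)\|F_k\|\le e^k\|F_k\|$. So if $\|F_k\|\le K^k$ and $\delta<1/(eK)$, then $\sum F_k$ is Lipschitz on the ball of radius $\delta$, with constant at most $\sum_kk(eK)^k\delta^{k-1}$.
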